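# Minimax rates for the combination of multiple diagnostic tests, with and without smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Several biomarkers are often reduced to one score by assuming that the density ratio of diseased to healthy subjects is an unknown monotone function of a linear combination. Zheng, Li and Yu (2026) proposed to exploit the smoothness of this link and of the two densities, and obtained error bounds of order $n^{-1/3}$ at best. We determine how much each kind of smoothness is worth for finding the combination. The loss of a combination is the $L_2$ error in the disease probability that remains after the best monotone recalibration of the score. With the number of biomarkers and the sampling fraction fixed, the minimax rate, up to a factor $\log n$, is $n^{-5/12}$ under the model alone. It is $n^{-9/20}$ when the biomarkers and the second derivative of the link are bounded, and $n^{-13/28}$ when the second derivatives of the densities are bounded as well. One estimator, built from weighted sign tests on matched pairs, attains all three rates up to this factor without knowing the smoothness. The first and third lower bounds hold even when the pooled biomarker density is fixed and known. If monotonicity is dropped from the smoothest class, no estimator has a worst-case rate faster than $n^{-4/9}$.

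**Keywords:** Combination of biomarkers; Density ratio model; Minimax lower bound; Monotone single-index model

## 1 Introduction

A diagnostic panel returns several measurements for each patient, while a clinical decision usually rests on one number. The measurements are therefore merged into a score, which is then converted into a probability of disease. A poor conversion can be repaired when more data arrive, but information that the score has discarded cannot be recovered from it. We ask how small this loss of information can be made when the combination is learned from $n$ diseased and $m$ healthy subjects.

Su and Liu (1993) found the best linear combination for normal biomarkers. In general, the best score is the ratio of the density $f$ of the diseased subjects to the density $g$ of the healthy ones (McIntosh and Pepe, 2002). Qin and Zhang (2010) modelled this ratio by exponential tilting, and Chen et al. (2016) relaxed their assumption to
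$$
\frac{f(x)}{g(x)}=\phi(\beta^\top x),\qquad x\in\mathbb R^d, \tag{1}
$$
with $\phi$ unknown and nondecreasing. Zheng, Li and Yu (2026) argued that accuracy may be lost if the smoothness of $\phi$, $f$ and $g$ is ignored, and introduced a maximum smoothed likelihood estimator. Their bound on the $L_2$ error of the fitted disease probability is $O_p(n^{-1/3})$ for the best bandwidths, and they raised the possibility that their rates can be improved.

Model (1) is the two-sample form of the monotone single-index model. There, Balabdaoui, Durot and Jankowski (2019) proved the rate $n^{-1/3}$ for least squares. At a fixed, sufficiently regular distribution, the index can be estimated at the rate $n^{-1/2}$ (Sherman, 1993; Balabdaoui, Groeneboom and Hendrickx, 2019). These results do not say what can be guaranteed over a class defined by bounds on derivatives. A comparison of such classes is needed to measure the value of smoothness.

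In this paper, we make that comparison. We measure a combination by the $L_2$ error that remains when its score is given the best monotone link. For fixed $d\ge2$ and a fixed ratio $n/m$, we prove that the minimax rates are as follows, up to a factor $\log n$.

| Assumptions | Minimax rate |
|---|---|
| Model (1) alone | $n^{-5/12}$ |
| Also, bounds on the biomarkers and on the second derivative of the link | $n^{-9/20}$ |
| Also, bounds on the second derivatives of $f$ and $g$ | $n^{-13/28}$ |

Thus the cube-root rate can be beaten with no regularity conditions. Each of the two kinds of smoothness gives a further polynomial gain, but the root-$n$ rate stays out of reach. Every distribution in these three lower bounds satisfies the distributional conditions of Zheng, Li and Yu (2026).

The closest earlier result known to us is that of Pilliat, Carpentier and Verzelen (2023) on ranking experts. They showed that ordering two noisy monotone sequences of length $q$, one of which dominates the other, requires a squared distance of about $q^{1/6}$, whereas the squared error of estimating them is about $q^{1/3}$. After normalization this is the exponent $5/12$, and our first lower bound is a continuous analogue of theirs. Their sequences are paired coordinate by coordinate. Two biomarker scores come with no such pairing, and our upper bound constructs one for an arbitrary unknown design. To our knowledge, this upper bound and the exponents $9/20$ and $13/28$ are new.

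We borrow several tools. Liu and Moitra (2020) and Pilliat et al. (2023) use one sample to decide where a second sample should be compared. Selection by pairwise tests follows Birgé (2006), and our confidence sets are of the type studied by Davies, Kovac and Meise (2009). Matchings of violating pairs are standard in monotonicity testing (Fischer et al., 2002).

Section 2 defines the loss and the three classes, and Section 3 constructs the estimator. Section 4 states the lower and upper bounds, and Section 5 discusses their scope. The conditions are listed in the Appendix. All proofs are in the supplementary material that follows it.

## 2 Minimax Formulation

We observe independent random samples $X_1,\dots,X_n$ from $f_0$ and $Y_1,\dots,Y_m$ from $g_0$. Put $\lambda=n/(n+m)$ and $\psi_0=\lambda f_0+(1-\lambda)g_0$, and let $\Psi_0$ be the distribution with density $\psi_0$. Let $\Theta$ be the set of nondecreasing functions from $\mathbb R$ to $[0,1]$. In the parameterization of Zheng, Li and Yu (2026), the model reads
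$$
\lambda f_0=\eta\psi_0,\qquad (1-\lambda)g_0=(1-\eta)\psi_0,\qquad \eta(x)=\theta_0(\beta_0^\top x). \tag{2}
$$
Here the link $\theta_0$ belongs to $\Theta$, and $\beta_0$ belongs to a compact set $\mathbf B=\{1\}\times\mathbf B_{-1}$.

We define the loss of a combination $\beta$ by
$$
\rho(\beta)=\inf_{\theta\in\Theta}\left[\int\{\theta(\beta^\top x)-\theta_0(\beta_0^\top x)\}^2\,d\Psi_0(x)\right]^{1/2}. \tag{3}
$$
This is the distance in Theorem 2(a) of Zheng, Li and Yu (2026), minimized over the link. It is meaningful whether or not $\beta_0$ is identifiable.

The loss has two familiar interpretations. Let $\pi_\beta(x)$ be the function $\theta(\beta^\top x)$ that attains (3), and let
$$
\mathrm{DS}(\beta)=E\pi_\beta(X_1)-E\pi_\beta(Y_1)
$$
be its discrimination slope. A difference of two such slopes is the integrated discrimination improvement of Pencina et al. (2008). Also let
$$
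l_0(\beta)=\sup_{\theta\in\Theta}\left[\lambda E\log\theta(\beta^\top X_1)+(1-\lambda)E\log\{1-\theta(\beta^\top Y_1)\}\right]
$$
be the population profile log-likelihood.

**Proposition 1.** *Assume Conditions 1 and 2 in the Appendix.*

*(a) $\mathrm{DS}(\beta_0)-\mathrm{DS}(\beta)=\rho^2(\beta)/\{\lambda(1-\lambda)\}$.*

*(b) If $c\le\theta_0\le1-c$ for some $c>0$, then $2\rho^2(\beta)\le l_0(\beta_0)-l_0(\beta)\le\rho^2(\beta)/\{c(1-c)\}$.*

For $K<\infty$, let $\Theta_K$ consist of the differentiable members of $\Theta$ with a $K$-Lipschitz derivative, and put $\Theta_\infty=\Theta$. Given a constant $L$, we consider three classes of pairs $(f_0,g_0)$:

- $\mathcal P_1$ contains all pairs that satisfy (2) (Condition 2).
- $\mathcal P_2$ further requires biomarkers bounded by $L$ and $\theta_0\in\Theta_L$ (Conditions 2 and 3).
- $\mathcal P_3$ further requires $f_0$ and $g_0$ to have $L$-Lipschitz gradients (Conditions 2–4).

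## 3 Estimation Algorithm

Suppose that a candidate $\beta$ and a rival $\gamma$ rank two subjects in opposite orders. If $\beta$ is correct, the subject it ranks higher is at least as likely to be diseased. We reject $\beta$ when a weighted count over such pairs contradicts this. Put
$$
N=\lfloor (n+m)/4\rfloor,\qquad \varepsilon=N^{-1/2}\log N .
$$

**Step 1: Pool the samples.** Draw independent Bernoulli$(\lambda)$ labels $D_1,\dots,D_{2N}$. Let $Z_i$ be the next unused $X$ if $D_i=1$, and the next unused $Y$ otherwise. We call $Z_1,\dots,Z_N$ the test points and the others the pilot points.

**Step 2: List the candidates.** Discard every $\beta\in\mathbf B$ for which $\beta^\top Z_1,\dots,\beta^\top Z_{2N}$ contain a tie. Call two remaining vectors equivalent if they order the $2N$ points in the same way and lie in the same cube of a grid with mesh $1/N$. Form a set $\Gamma$ by choosing one member of each class, using only the $Z_i$. The ties define at most $2N^2$ hyperplanes, so $|\Gamma|$ is bounded by a polynomial in $N$.

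**Step 3: Form confidence sets for the link.** For $\gamma\in\Gamma$ and $K\in\{1,\dots,N,\infty\}$, let $\mathcal C_{\gamma,K}$ be the set of $\theta\in\Theta_K$ such that, for every interval $I$,
$$
\Big|\sum_{i>N:\ \gamma^\top Z_i\in I}\{D_i-\theta(\gamma^\top Z_i)\}\Big|\le2\sqrt{N_I\log N}. \tag{4}
$$
Here $N_I$ is the number of terms in the sum.

**Step 4: Match discordant test points.** For $\beta,\gamma\in\Gamma$ and $i\le N$, write $s_i=\beta^\top Z_i$ and $t_i=\gamma^\top Z_i$. Call $(i,k)$ a discordant pair, with left end $i$ and right end $k$, if $t_i<t_k$ and $s_i>s_k$. Scan these pairs in decreasing order of the difference between the ranks of $t_k$ and $t_i$, breaking ties lexicographically. Keep $(i,k)$ unless $i$ is already the left end, or $k$ is already the right end, of a kept pair. Let $\mathcal E$ be the set of kept pairs.

**Step 5: Choose two weights.** For $e=(i,k)\in\mathcal E$, put $\Delta\theta(e)=\theta(t_k)-\theta(t_i)$ and $\Delta D(e)=D_k-D_i$. For vectors indexed by $\mathcal E$, put $\langle a,b\rangle=N^{-1}\sum_e a(e)b(e)$ and $\|b\|^2=\langle b,b\rangle$. If $\mathcal C_{\gamma,K}$ is nonempty, define
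$$
\tilde\theta\in\arg\min_{\theta\in\mathcal C_{\gamma,K}}\|\Delta\theta\|,\qquad b^-=\Delta\tilde\theta,\qquad b^+(e)=\sup_{\theta\in\mathcal C_{\gamma,K}}\Delta\theta(e).
$$

**Step 6: Test.** Reject $\beta$ if, for some $\gamma$, $K$ and $b\in\{b^-,b^+\}$,
$$
\langle b,\Delta D\rangle>\varepsilon\|b\|. \tag{5}
$$
The estimator $\check\beta$ is any member of $\Gamma$ that is not rejected. If there is none, or if a sample runs out in Step 1, it is a fixed point of $\mathbf B$.

In Step 5, the set $\{\Delta\theta:\theta\in\mathcal C_{\gamma,K}\}$ is convex and compact. It is a polytope when $K=\infty$, and the Arzelà–Ascoli theorem applies otherwise. Hence $b^-$ exists and is unique.

The test (5) is valid for any nonnegative weights that do not depend on the test labels. A wrong value of $K$ therefore costs only power, which is why all values can be tried together.

## 4 Asymptotic Properties

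For $j=1,2,3$, let
$$
r_{n,j}=n^{-(4j+1)/(8j+4)} .
$$
These are the rates $n^{-5/12}$, $n^{-9/20}$ and $n^{-13/28}$. Let $p(u)=\frac{35}{32}(1-u^2)_+^3$ be the triweight density, and put $\psi_*(x)=\prod_{r=1}^d p(x_r)$.

Infima below run over all $\mathbf B$-valued estimators, including randomized ones. The positive constants $c$ and $C$ depend only on $d$, $\lambda$, $\mathbf B$ and $L$, and $L_0$ depends only on $d$ and $\lambda$.

**Theorem 1.** *Assume Condition 1 in the Appendix and $L\ge L_0$. For $j=1,2,3$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_j}P\{\rho(\hat\beta)\ge c\,r_{n,j}\}\ge\frac13 .
$$
*For $j=1$ and $j=3$, this remains true when the supremum is restricted to $\psi_0=\psi_*$.*

The estimator of Section 3 matches all three bounds up to a logarithm.

**Theorem 2.** *Assume Condition 1 in the Appendix. For every $L>0$, $j=1,2,3$ and all large $n$,*
$$
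\sup_{\mathcal P_j}P\{\rho(\check\beta)>C\,r_{n,j}\log n\}\le\frac Cn .
$$
*The estimator $\check\beta$ depends on neither $j$ nor $L$.*

Since $\rho\le1$, the two theorems give the minimax risk.

**Corollary 1.** *Assume Condition 1 in the Appendix and $L\ge L_0$. For $j=1,2,3$ and all large $n$,*
$$
c\,r_{n,j}\le\inf_{\hat\beta}\sup_{\mathcal P_j}E\rho(\hat\beta)\le C\,r_{n,j}\log n .
$$

The links used for Theorem 1 take values in $[\lambda/2,(1+\lambda)/2]$. By Proposition 1, the minimax risk for $l_0(\beta_0)-l_0(\hat\beta)$ over the members of $\mathcal P_j$ with such links lies between $c\,r_{n,j}^2$ and $C\,r_{n,j}^2\log^2n$.

**Remark 1.** The three rates have a common form, $r_{n,j}^2=\sqrt S/n$ with $S=n^{1/(2j+1)}$. In the lower bound, the link has about $S$ small steps whose positions the data cannot determine. A smooth link needs wider steps, so fewer of them fit. A rough design can still place most of the steps in gaps of its support, where they reveal nothing about $\beta_0$. Smooth densities limit this. For that reason the smoothness of $\psi_0$ changes the rate, although $\psi_0$ separates from $(\theta_0,\beta_0)$ in the likelihood.

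**Remark 2.** The bound on the biomarkers cannot be omitted. If it is removed from $\mathcal P_2$ or $\mathcal P_3$ and the derivative bounds are kept, the rate returns to $n^{-5/12}$, up to a factor $\log n$.

The two faster rates also need monotonicity. Define $\mathcal P_3^\circ$ and $\rho^\circ$ in the same way as $\mathcal P_3$ and $\rho$, with $\Theta$ replaced by the set of all measurable functions from $\mathbb R$ to $[0,1]$.

**Proposition 2.** *Assume Condition 1 in the Appendix and $L\ge L_0$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_3^\circ}P\{\rho^\circ(\hat\beta)\ge c\,n^{-4/9}\}\ge\frac13 .
$$

Since $\rho^\circ\le\rho$, Theorem 2 also bounds $\rho^\circ(\check\beta)$. As $4/9<9/20$, monotonicity improves the minimax exponent even within a smoothness class.

## 5 Discussion

Zheng, Li and Yu (2026) started from the premise that smoothness of the link and of the densities should help in combining diagnostic tests. Our results confirm both parts of this premise in the minimax sense, and they also limit the gain. For the loss (3), the exponent $1/3$ can be raised to $5/12$ without any smoothness. For bounded biomarkers, bounds on the second derivatives of the link and the densities raise it to $13/28$ and no further.

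The lower bounds concern the worst case, and the least favourable distributions change with $n$. They do not conflict with root-$n$ results at a fixed regular distribution. Our loss also excludes the error of estimating the link once the combination has been chosen.

The estimator uses a number of tests that is polynomial in $n$, with a degree that grows with $d$, so we do not propose it for routine use. We have not determined whether the factor $\log n$ is needed, or whether some choice of bandwidths lets the maximum smoothed likelihood estimator attain these rates.

## Appendix: Regularity Conditions

**Condition 1.** The dimension $d\ge2$ and the fraction $\lambda\in(0,1)$ are fixed. The set $\mathbf B_{-1}\subset\mathbb R^{d-1}$ is compact and contains a neighbourhood of the origin.

**Condition 2.** The functions $f_0$ and $g_0$ are Lebesgue densities, and (2) holds for some $\theta_0\in\Theta$ and $\beta_0\in\mathbf B$.

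**Condition 3.** The density $\psi_0$ vanishes outside $\{x:\|x\|_2\le L\}$, and $\theta_0\in\Theta_L$.

**Condition 4.** The densities $f_0$ and $g_0$ are differentiable on $\mathbb R^d$, with $L$-Lipschitz gradients.

**Remark 3.** Every distribution used to prove Theorem 1 satisfies the requirements on $f_0$, $g_0$ and $\theta_0$ in Conditions 4–7 of Zheng, Li and Yu (2026). The only constants that grow with $n$ are the derivative bounds that the class $\mathcal P_j$ leaves unrestricted.

## Supplementary Material

Throughout, $n$ is large. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, $\lambda$, $\mathbf B$ and $L$. A *prospective sample* consists of independent pairs $(Z_i,D_i)$ with $Z_i\sim\Psi_0$ and $P(D_i=1\mid Z_i)=\eta(Z_i)$.

### S1 Proof of Proposition 1

Project $\eta$ in $L_2(\Psi_0)$ onto the closed convex cone of nondecreasing functions of $\beta^\top x$. By truncation, the projection takes values in any closed interval that contains the range of $\eta$. In particular, it equals $\pi_\beta$. The residual $\eta-\pi_\beta$ is orthogonal to the constants and to $\pi_\beta$. By (2),
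$$
\lambda(1-\lambda)\mathrm{DS}(\beta)=\int\pi_\beta(\eta-\lambda)\,d\Psi_0=\int\pi_\beta^2\,d\Psi_0-\lambda^2=\int\eta^2\,d\Psi_0-\lambda^2-\rho^2(\beta).
$$
This proves (a).

For (b), $l_0(\beta_0)-l_0(\beta)$ is the infimum over $\theta$ of $\int\mathrm{kl}\{\eta(x),\theta(\beta^\top x)\}\,d\Psi_0(x)$, where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. We have $2(u-v)^2\le\mathrm{kl}(u,v)\le(u-v)^2/\{v(1-v)\}$. Apply the first inequality to every $\theta$, and the second to $\pi_\beta$. ∎

### S2 Proof of Theorem 1

Let $M=2(n+m)$. A prospective sample of size $M$ contains at least $n$ diseased and $m$ healthy subjects with probability $1-o(1)$, uniformly over the model. Given the labels, the first $n$ and the first $m$ of them are samples from $f_0$ and $g_0$. It therefore suffices to prove the bound for a prospective sample of size $M$.

**Construction.** Put
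$$
R=\lceil M^{1/(4j+2)}\rceil,\qquad S=R^2,\qquad a=c_0S^{-j},
$$
where $0<c_0\le\min(\lambda,1-\lambda)/2$ will be chosen small. Implied constants do not depend on $c_0$. Then
$$
Ma^2\le c_0^2S,\qquad a^2/R\gtrsim c_0^2r_{n,j}^2. \tag{S1}
$$

Divide $(0,1/2)$ into $S$ equal *windows*, and divide each window into *cells* of length $\ell$. In each window, choose one cell at random, independently across windows. The design density is $\psi_0(x)=p_1(x_1)\prod_{r\ge2}p(x_r)$. The cells and $p_1$ are as follows.

- For $j=1,3$, a window has $R$ cells, so $\ell=1/(2R^3)$. Each cell is called active and is chosen with probability $1/R$. We take $p_1=p$.
- For $j=2$, a window has two cells, so $\ell=1/(4S)$. The first is active and is chosen with probability $1/R$. The second is inactive. We take $p_1$ even, with $p_1(\xi+\ell y)=4p(2y)$ for $|y|\le1/2$ whenever $\xi$ is the midpoint of an active cell, and $p_1=0$ elsewhere on $(0,\infty)$.

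In both cases $p_1$ is a density, $p_1\lesssim1$, and $p_1\gtrsim1$ on the middle half of every active cell.

Fix an infinitely differentiable function $\Phi$ that equals $0$ on $(-\infty,-1/4]$, equals $1$ on $[1/4,\infty)$ and increases strictly in between. Let $\xi_k$ be the midpoint of the cell chosen in window $k$, and define
$$
\theta_\xi(t)=\lambda+a\sum_{k=1}^S\left\{\Phi\Big(\frac{t-\xi_k}{\ell}\Big)-\Phi\Big(\frac{-t-\xi_k}{\ell}\Big)\right\}.
$$
Put $\beta_\pm=(1,\pm\ell/4,0,\dots,0)^\top$ and $\eta_{\xi,\pm}(x)=\theta_\xi(\beta_\pm^\top x)$.

The link $\theta_\xi$ is nondecreasing, and $|\theta_\xi-\lambda|\le Sa\le c_0$. Since $\theta_\xi-\lambda$ is odd and $\psi_0$ is even, $\int\eta_{\xi,\pm}\,d\Psi_0=\lambda$. Hence (2) defines a member of $\mathcal P_1$, supported in $[-1,1]^d$.

The first two derivatives of $\theta_\xi$ are $O(a/\ell^2)$. Moreover, $a/\ell^2$ equals $16c_0$ for $j=2$ and $4c_0$ for $j=3$, and $\psi_*$ has bounded second derivatives. The pair therefore belongs to $\mathcal P_j$ if $L_0$ is large enough.

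Say that $x$ lies in a window or cell if $|x_1|$ does. On the support of $\psi_0$ we have $|\beta_\pm^\top x-x_1|\le\ell/4$. Consequently, on window $k$, the function $\eta_{\xi,\pm}$ depends on $\xi$ only through $\xi_k$. It depends on the sign and on $x_2$ only in the chosen cell. Outside the windows it depends on neither $\xi$ nor the sign.

**The cost of a wrong sign.** Let the truth be $\eta_{\xi,+}$, and let the second coordinate of $\beta$ satisfy $\beta_2\le0$. For $x$ with $x_2>0$, obtain $x^*$ by changing the sign of $x_2$. Every $\theta\in\Theta$ has $\theta(\beta^\top x)\le\theta(\beta^\top x^*)$, whereas
$$
\eta_{\xi,+}(x)\ge\eta_{\xi,+}(x^*)=\eta_{\xi,-}(x).
$$
The squared errors at $x$ and $x^*$ thus add up to at least $\{\eta_{\xi,+}(x)-\eta_{\xi,-}(x)\}^2/2$. Integrating gives
$$
\rho^2(\beta)\ge\frac14\int(\eta_{\xi,+}-\eta_{\xi,-})^2\,d\Psi_0. \tag{S2}
$$
The same holds when the truth is $\eta_{\xi,-}$ and $\beta_2>0$.

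Each chosen active cell contributes to the integral in (S2) at least a constant multiple of
$$
a^2\ell\int_{-1}^1\int_{-1/4}^{1/4}\{\Phi(y+x_2/4)-\Phi(y-x_2/4)\}^2p(x_2)\,dy\,dx_2\gtrsim a^2\ell .
$$
For $j=1,3$ there are $S$ such cells. For $j=2$ their number is Binomial$(R^2,1/R)$, and so exceeds $R/2$ with probability $1-o(1)$. In all cases, with probability $1-o(1)$ over $\xi$, a wrong sign forces $\rho^2(\beta)\gtrsim a^2/R$.

**The sign cannot be determined.** Let $P_\pm$ be the law of the sample, averaged over $\xi$. Given the $Z_i$, the labels in different windows are independent under both laws. Hence $\mathrm{KL}(P_-,P_+)$ is at most the sum, over windows, of the expected conditional $\chi^2$ divergences.

Fix a window, and let $q_u$ be the probability of choosing its cell $u$. When $u$ is chosen, let $\eta_{u,\pm}$ be the disease probability on the window, and let $Q_{u,\pm}$ be the conditional mass function of the labels in the window. Jensen's inequality gives $1/\sum_zq_zQ_{z,+}\le\sum_zq_z/Q_{z,+}$. The expected $\chi^2$ divergence is therefore at most $\sum_{u,v,z}q_uq_vq_zT_{uvz}$, where
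$$
T_{uvz}=E\sum_{\text{labels}}\frac{(Q_{u,+}-Q_{u,-})(Q_{v,+}-Q_{v,-})}{Q_{z,+}}
$$
and the expectation is over the $Z_i$.

Suppose that $u\ne v$. One of them, say $u$, also differs from $z$. Change the sign of the second coordinate of every $Z_i$ in cell $u$. This preserves the law of the design, exchanges $Q_{u,+}$ and $Q_{u,-}$, and leaves $Q_{v,\pm}$ and $Q_{z,+}$ unchanged. Hence $T_{uvz}=0$.

For $u=v$, independence of the observations gives $T_{uuz}=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(1+A_{\sigma\sigma'})^M$, where
$$
A_{\sigma\sigma'}=\int_{\text{window}}\frac{(\eta_{u,\sigma}-\eta_{z,+})(\eta_{u,\sigma'}-\eta_{z,+})}{\eta_{z,+}(1-\eta_{z,+})}\,d\Psi_0 .
$$
Each factor in the numerator is at most $a$ in absolute value. Thus $|A_{\sigma\sigma'}|\lesssim a^2/S\le1/M$. The four integrands agree outside cell $u$, so the four integrals differ by $O\{a^2\Psi_0(\text{cell }u)\}$. The mean value theorem gives
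$$
T_{uuz}\lesssim Ma^2\,\Psi_0(\text{cell }u).
$$

Inactive cells have no mass, and $q_u=1/R$ for active cells. Summing over all windows and using (S1),
$$
\mathrm{KL}(P_-,P_+)\lesssim\frac{Ma^2}{R^2}\le c_0^2 .
$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator then satisfies
$$
\tfrac12P_+(\hat\beta_2\le0)+\tfrac12P_-(\hat\beta_2>0)\ge\tfrac38 .
$$
Together with the cost of a wrong sign and (S1), this proves the theorem. ∎

### S3 Proof of Theorem 2

A sample runs out in Step 1 with exponentially small probability. By extending both samples to infinite sequences, we may treat $(Z_i,D_i)_{i\le2N}$ as a prospective sample. Since $\beta_0^\top Z_i$ has a density, we may take $\theta_0$ right-continuous. Almost surely $\beta_0$ produces no ties, and we let $\gamma_0\in\Gamma$ be its representative.

Put $\mu_i=\eta(Z_i)$ and $\Delta\mu(i,k)=\mu_k-\mu_i$. Also put
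$$
w=\varepsilon^{2/(2j+1)},\qquad\text{so that}\qquad \varepsilon^2/w=w^{2j}.
$$
Let $H=\{x:\psi_0(x)\ge18Lw^2\}$. This set is needed only for $j=3$.

#### S3.1 Consequences of passing the tests

Let $\mathcal A$ consist of the intersections of two open or closed half-spaces (allowing $\emptyset$ and $\mathbb R^d$), the intersections of these sets with $H$, and the set $H^c$. With probability $1-O(1/N)$, the following three statements hold.

**(i)** Every weight in Step 6 satisfies $|\langle b,\Delta D-\Delta\mu\rangle|\le\varepsilon\|b\|$.

**(ii)** For every set of $r$ pilot points that are consecutive in the order given by $\beta_0$, the sum of $D_i-\mu_i$ is at most $\sqrt{2r\log N}$ in absolute value.

**(iii)** If $\mathbb P$ is the empirical measure of the test points or of the pilot points, then for all $A\in\mathcal A$,
$$
\mathbb P(A)\le2\Psi_0(A)+\frac{C\log N}{N},\qquad \Psi_0(A)\le2\mathbb P(A)+\frac{C\log N}{N}.
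$$

For (i), condition on all the $Z_i$ and on the pilot labels. This fixes the pairs and the weights. Each index is at most once a left end and at most once a right end, and $b\ge0$. So $N\langle b,\Delta D-\Delta\mu\rangle=\sum_iv_i(D_i-\mu_i)$ with $\sum_iv_i^2\le2N\|b\|^2$. By Hoeffding's inequality, (i) fails for a given weight with probability at most $2\exp(-\log^2N)$, and there are polynomially many weights.

Statement (ii) follows from Hoeffding's inequality and a union bound over at most $N^2$ sets.

For (iii), we use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They state that each of
$$
\sup_{A\in\mathcal A}\frac{\Psi_0(A)-\mathbb P(A)}{\sqrt{\Psi_0(A)}}\qquad\text{and}\qquad\sup_{A\in\mathcal A}\frac{\mathbb P(A)-\Psi_0(A)}{\sqrt{\mathbb P(A)}}
$$
exceeds $x$ with probability at most $4\mathbb S(2N)e^{-Nx^2/4}$, where $\mathbb S$ is the shatter coefficient of $\mathcal A$. Here $\mathbb S$ is bounded by a polynomial depending only on $d$, and we take $x^2=C\log N/N$.

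From now on, assume (i)–(iii). If the candidate is $\gamma_0$, then $\Delta\mu\le0$ against every rival. By (i), $\gamma_0$ is not rejected. Hence $\beta=\check\beta$ passes all the tests.

We use only one rival and one value of $K$.

- For $j=1$, take $K=\infty$ and $\gamma=\beta_0$. This is allowed because, for $K=\infty$, the pairs and weights depend on the rival only through its ordering of the points.
- For $j=2,3$, take $K=\lceil L\rceil$ and $\gamma=\gamma_0$. Here $1\ge\theta_0(t+1)-\theta_0(t)\ge\theta_0'(t)-L/2$, so $\theta_0'$ is bounded.

In both cases, $|\theta_0(\gamma^\top x)-\eta(x)|\lesssim1/N$ on the support of $\Psi_0$. By (ii), $\theta_0$ belongs to $\mathcal C=\mathcal C_{\gamma,K}$. Since $\beta$ is not rejected, (i) gives
$$
\langle b,\Delta\theta_0\rangle\le3\varepsilon\|b\|\qquad\text{for } b\in\{b^-,b^+\}.
$$
The vector $b^-$ has the least norm in a convex set containing $\Delta\theta_0$, so $\|b^-\|^2\le\langle b^-,\Delta\theta_0\rangle$. Also $0\le\Delta\theta_0\le b^+$. We conclude that
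$$
\|\Delta\tilde\theta\|\le3\varepsilon,\qquad \|\Delta\theta_0\|^2\le3\varepsilon\|b^+\|. \tag{S3}
$$

Lemma 2 below shows that $\rho(\beta)\lesssim\|\Delta\theta_0\|+\varepsilon$, and Lemma 3 shows that $\|b^+\|\lesssim w^j$. With (S3), they give
$$
\rho(\beta)\lesssim(\varepsilon w^j)^{1/2}+\varepsilon\lesssim\varepsilon^{(4j+1)/(4j+2)}\lesssim r_{n,j}\log n,
$$
which proves the theorem.

#### S3.2 From matched pairs to the loss

Write $t=\gamma^\top x$ and $s=\beta^\top x$. For $u\le v$, say that $(i,k)$ *spans* $(u,v)$ if $t_i<u$ and $t_k\ge v$. For $\mathcal F\subset\mathcal E$, let $n_{\mathcal F}(u,v)$ count the pairs in $\mathcal F$ that span $(u,v)$. For right-continuous $\theta\in\Theta$,
$$
\sum_{e\in\mathcal F}\Delta\theta(e)^2=\iint n_{\mathcal F}(u\wedge v,u\vee v)\,d\theta(u)\,d\theta(v). \tag{S4}
$$
For $z\in[-\infty,\infty)$, define
$$
A(u,v,z)=\{x:t<u,\ s>z\}\cup\{x:t\ge v,\ s\le z\}.
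$$

**Lemma 1.** *For all $u\le v$, there is a $z$ such that $\Psi_0\{A(u,v,z)\}\lesssim n_{\mathcal E}(u,v)/N+\varepsilon^2$.*

*Proof.* The scanning order in Step 4 has the following consequence. For every discordant pair $(i,k)$, the set $\mathcal E$ contains either a pair $(i,k')$ with $t_{k'}\ge t_k$ or a pair $(i',k)$ with $t_{i'}\le t_i$.

Consider the test points with $t_i<u$ that are not left ends of spanning pairs in $\mathcal E$. Let $z=s_{i^*}$ be the largest value of $s$ among them, or $z=-\infty$ if there are none. Every test point with $t_i<u$ and $s_i>z$ is then the left end of a spanning pair.

If $t_k\ge v$ and $s_k\le z$, then $(i^*,k)$ is discordant. The first alternative above would make $i^*$ the left end of a spanning pair. So the second holds, and $k$ is the right end of a spanning pair.

Thus $A(u,v,z)$ contains at most $2n_{\mathcal E}(u,v)$ test points. Apply (iii) to its two parts. ∎

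**Lemma 2.** $\rho(\beta)\lesssim\|\Delta\theta_0\|+\varepsilon$.

*Proof.* Regard $t$ and $s$ as random variables under $\Psi_0$, with continuous distribution functions $F_t$ and $F_s$. Then $t'=F_t^{-1}\{F_s(s)\}$ is a nondecreasing function of $s$ with the same law as $t$.

The events $\{t'\ge v\}$ and $\{s>z\}$ are nested. Therefore
$$
\Psi_0(t'\ge v,\ s\le z)=\{\Psi_0(t\ge v)-\Psi_0(s>z)\}_+\le\Psi_0(t\ge v,\ s\le z).
$$
In the same way, $\Psi_0(t'<u,\ s>z)\le\Psi_0(t<u,\ s>z)$. Splitting according to whether $s>z$, we find that both $\Psi_0(t<u,\ t'\ge v)$ and $\Psi_0(t'<u,\ t\ge v)$ are at most $\Psi_0\{A(u,v,z)\}$, for every $z$.

By Lemma 1 and (S4),
$$
\begin{aligned}
\int\{\theta_0(t)-\theta_0(t')\}^2d\Psi_0
&=\iint\Psi_0(t\wedge t'<u\wedge v,\ t\vee t'\ge u\vee v)\,d\theta_0(u)\,d\theta_0(v)\\
&\lesssim\|\Delta\theta_0\|^2+\varepsilon^2 .
\end{aligned}
$$
Finally, $\theta_0(t')$ is a nondecreasing function of $\beta^\top x$, and $|\theta_0(t)-\eta|\lesssim1/N$. ∎

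#### S3.3 The size of the weights

**Lemma 3.** *Under $\mathcal P_j$, we have $\|b^+\|\lesssim w^j$.*

*Proof.* Suppose that two members of $\mathcal C$ satisfy $\theta_1-\theta_2\ge a>0$ on an interval $I$. Then $a\le1$, and (4) gives $a^2N_I\le16\log N$. By (iii), for some constant $C_1\ge1$,
$$
a^2\,\Psi_0(t\in I)\le C_1\varepsilon^2,\qquad a^2\,\#\{i\le N:t_i\in I\}\le C_1\log N. \tag{S5}
$$
Put $W_i=\sup_{\theta\in\mathcal C}|\theta(t_i)-\tilde\theta(t_i)|$. For $e=(i,k)$,
$$
b^+(e)\le\Delta\tilde\theta(e)+W_i+W_k. \tag{S6}
$$
We use repeatedly that $|\mathcal E|\le N$ and that each index occurs in at most two pairs.

**The case $j=1$.** Relabel the test points so that $t_1<\dots<t_N$. For $0<a\le1$, let $r=\lceil C_1a^{-2}\log N\rceil$.

Suppose that $i\le N-r$ and $\tilde\theta(t_{i+r})-\tilde\theta(t_i)\le a$. If some $\theta\in\mathcal C$ had $\theta(t_i)>\tilde\theta(t_i)+2a$, then $\theta-\tilde\theta\ge a$ on $[t_i,t_{i+r}]$. This interval contains $r+1$ test points, which contradicts (S5).

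The increments $\tilde\theta(t_{i+r})-\tilde\theta(t_i)$ sum to at most $r$, so at most $r+r/a$ indices escape this argument. Downward deviations are treated symmetrically. Hence $\#\{i:W_i>2a\}\lesssim N\varepsilon^2/a^3$, and
$$
\frac1N\sum_iW_i^2\lesssim\int_0^1a\min(1,\varepsilon^2a^{-3})\,da\lesssim\varepsilon^{4/3}=w^2 .
$$
The claim follows from (S3) and (S6).

**A bound for smooth links.** Let $j\in\{2,3\}$. Cover the range of $t$ on the support of $\Psi_0$ by $O(1/w)$ disjoint bins of length $w$. In the bin containing $t_i$, count the test points with $t\le t_i$ and those with $t\ge t_i$. Let $\nu_i\ge1$ be the smaller count.

For $\theta\in\mathcal C$, the function $\theta-\tilde\theta$ is within $Kw^2$ of an affine function on this bin. Suppose that its absolute value at $t_i$ is $a+2Kw^2$ with $a>0$. An affine function is monotone. Hence, on the part of the bin to one side of $t_i$, the function $\theta-\tilde\theta$ keeps its sign and has absolute value at least $a$. By (S5),
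$$
W_i\lesssim w^2+\sqrt{(\log N)/\nu_i}.
$$
The sum of $1/\nu_i$ over one bin is $O(\log N)$. By (S3) and (S6), every $\mathcal F\subset\mathcal E$ therefore satisfies
$$
\frac1N\sum_{e\in\mathcal F}b^+(e)^2\lesssim\frac{|\mathcal F|}{N}w^4+\frac{\varepsilon^2}{w}. \tag{S7}
$$

**The case $j=2$.** Take $\mathcal F=\mathcal E$ in (S7).

**The case $j=3$.** The support is bounded, so $\Psi_0(H^c)\lesssim w^2$. By (iii), only $O(Nw^2)$ pairs have an end outside $H$. By (S7), they contribute $O(w^6)$ to $\|b^+\|^2$. It remains to treat the set $\mathcal E_1$ of pairs with both ends in $H$.

We first show that, on $\mathcal E_1$, the bound on $\Delta\tilde\theta$ in (S3) survives a shift of the link. Since $\psi_0$ is nonnegative and has an $L$-Lipschitz gradient, for all $x,x'$,
$$
\psi_0(x)\le\psi_0(x)+\psi_0(2x'-x)\le2\psi_0(x')+L\|x-x'\|_2^2 .
$$
Let $\mathbf e_1=(1,0,\dots,0)^\top$. For $x\in H$ and $|y|\le3w$, it follows that $\psi_0(x)\le4\psi_0(x+y\mathbf e_1)$. Thus, for every Borel set $A$,
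$$
\Psi_0(H\cap A)\le4\Psi_0(A+y\mathbf e_1),\qquad |y|\le3w. \tag{S8}
$$
This translation adds $y$ to both $s$ and $t$, because $\beta$ and $\gamma$ have first coordinate $1$.

Fix $u\le v$ and take $z$ from Lemma 1. A pair in $\mathcal E_1$ that spans $(u-y,v-y)$ is discordant, so it has an end in $H\cap A(u-y,v-y,z-y)$. By (iii), (S8) and Lemma 1,
$$
\frac{n_{\mathcal E_1}(u-y,v-y)}N\lesssim\Psi_0\{A(u,v,z)\}+\varepsilon^2\lesssim\frac{n_{\mathcal E}(u,v)}N+\varepsilon^2 .
$$
Integrating as in (S4) and using (S3), we obtain
$$
\frac1N\sum_{(i,k)\in\mathcal E_1}\{\tilde\theta(t_k+y)-\tilde\theta(t_i+y)\}^2\lesssim\varepsilon^2,\qquad |y|\le3w .
$$
For $e=(i,k)$, define
$$
\delta_e=\frac1{6w}\int_{-3w}^{3w}\{\tilde\theta(t_k+y)-\tilde\theta(t_i+y)\}\,dy .
$$
By Jensen's inequality,
$$
\frac1N\sum_{e\in\mathcal E_1}\delta_e^2\lesssim\varepsilon^2. \tag{S9}
$$

Next we bound $b^+(e)$ in terms of $\delta_e$. Fix $e=(i,k)\in\mathcal E_1$, and put
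$$
h=t_k-t_i,\qquad \Omega=\tilde\theta(t_k+2w)-\tilde\theta(t_i-2w).
$$
By Fubini's theorem, $6w\delta_e$ is the integral, against $d\tilde\theta(u)$, of the length of $[t_i,t_k]\cap[u-3w,u+3w]$. This length is at least $\min(h,w)$ for $u\in[t_i-2w,t_k+2w]$. Hence
$$
\Omega\min(h,w)\le6w\delta_e. \tag{S10}
$$

For a bin $J$, let $p_J=\Psi_0(H\cap\{t\in J\})$. For a test point $Z_l\in H$ with $t_l\in J$, put $\sigma_l^2=\min(1,4C_1\varepsilon^2/p_J)$. By (iii),
$$
\frac1N\sum_{l\le N:\ Z_l\in H}\sigma_l^2\lesssim\sum_J(p_J+\varepsilon^2)\min(1,\varepsilon^2/p_J)\lesssim\frac{\varepsilon^2}w. \tag{S11}
$$

Let $\theta\in\mathcal C$. Up to its endpoints, $[t_k+w,t_k+2w]$ is a translate, by at most $2w$, of the bin $J$ containing $t_k$. By (S8), it has probability at least $p_J/4$. On this interval, $\theta-\tilde\theta\ge\theta(t_k+w)-\tilde\theta(t_k+2w)$. So (S5) gives
$$
\theta(t_k+w)\le\tilde\theta(t_k+2w)+\sigma_k .
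$$
Likewise, $\theta(t_i-w)\ge\tilde\theta(t_i-2w)-\sigma_i$. Writing $\omega=\theta(t_k+w)-\theta(t_i-w)$, we have
$$
\Delta\theta(e)\le\omega\le\Omega+\sigma_i+\sigma_k .
$$

Suppose that $\omega>w^3+2(\sigma_i+\sigma_k)$. Then $\omega\le2\Omega$. Since $w^{3/2}\le w$, every $u\in[t_i,t_k]$ satisfies
$$
\omega\ge\theta(u+w^{3/2})-\theta(u)\ge w^{3/2}\theta'(u)-Kw^3/2 .
$$
As $w^3<\omega$, this gives $\theta'(u)\lesssim\omega w^{-3/2}$. By (S10),
$$
\Delta\theta(e)\lesssim\omega\min(1,hw^{-3/2})\le2\Omega\,w^{-3/2}\min(h,w)\le12\,w^{-1/2}\delta_e .
$$
Otherwise, $\Delta\theta(e)\le\omega\le w^3+2(\sigma_i+\sigma_k)$. Taking the supremum over $\theta\in\mathcal C$,
$$
b^+(e)\lesssim w^3+\sigma_i+\sigma_k+w^{-1/2}\delta_e .
$$
By (S9) and (S11), the pairs in $\mathcal E_1$ contribute $O(w^6+\varepsilon^2/w)=O(w^6)$ to $\|b^+\|^2$. ∎

### S4 Proof of Proposition 2

We use the random-sign construction from nonparametric testing (Ingster and Suslina, 2003). As in Section S2, consider a prospective sample of size $M=2(n+m)$. Take $\psi_0=\psi_*$, and fix $\delta\in(0,1]$ such that $\beta_\pm=(1,\pm\delta,0,\dots,0)^\top\in\mathbf B$.

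Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Put $S=\lceil M^{2/9}\rceil$ and $a=c_0S^{-2}$, with $c_0$ small. For independent uniform signs $\zeta_k$, define
$$
\theta_\zeta=\lambda+a\sum_{k=1}^S\zeta_k\varphi_k,\qquad \varphi_k(t)=\varphi(St-k+1)-\varphi(-St-k+1).
$$
The function $\theta_\zeta-\lambda$ is odd, and it and its first two derivatives are $O(c_0)$. Hence $(\theta_\zeta,\beta_\pm)$ defines a member of $\mathcal P_3^\circ$.

Let $P_\pm$ be the law of the sample averaged over $\zeta$, and let $P_0$ be its law when $\eta\equiv\lambda$. Put
$$
v_k=\frac1{\lambda(1-\lambda)}\int\varphi_k(\beta_\pm^\top x)^2\,d\Psi_0\lesssim\frac1S .
$$
The $\varphi_k$ have disjoint supports. With $\zeta'$ an independent copy of $\zeta$,
$$
1+\chi^2(P_\pm,P_0)=E\Big(1+a^2\sum_k\zeta_k\zeta_k'v_k\Big)^M\le\prod_k\cosh(Ma^2v_k)\le e^{CM^2a^4/S}\le e^{Cc_0^4}.
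$$
For small $c_0$, the total variation distance between $P_+$ and $P_-$ is at most $1/4$. Any estimator then chooses the wrong sign with average probability at least $3/8$.

Suppose that the true vector is $\beta_+$ and that $\beta\in\mathbf B$ has $\beta_2\le0$. The other case is symmetric. The vector $\mathbf v=(-\beta_2,1,0,\dots,0)^\top$ satisfies $\beta^\top\mathbf v=0$ and $\delta\le\beta_+^\top\mathbf v\lesssim1$.

Choose a constant $c_1>0$ such that, whenever $\|x\|_2\le c_1$, the segment $\{x+y\mathbf v:|y|\le c_1\}$ lies in $[-1/2,1/2]^d$ and the true index stays in $(-1,1)$ along it. On such a segment, every function of the score given by $\beta$ is constant.

For large $S$, at least half of the segment consists of pieces on which the true index runs between consecutive multiples of $1/S$. Under the uniform distribution on each piece, $\eta$ has variance $a^2\int\varphi^2$. The integrated squared error along the segment is therefore $\gtrsim a^2$.

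Integrating over $x$, and using $\psi_*\gtrsim1$ on $[-1/2,1/2]^d$, gives $\rho^\circ(\beta)\gtrsim a\gtrsim c_0n^{-4/9}$. ∎

### S5 Proofs of Remarks 2 and 3

For Remark 2, the upper bound is Theorem 2 with $j=1$. For the lower bound, take the construction for $j=1$ and multiply the first biomarker by $T=\delta/\ell$, with $\delta>0$ small and fixed. The coefficient vectors become $(1,\pm\delta/4,0,\dots,0)^\top$. The link becomes $\theta_\xi(\cdot/T)$, whose first two derivatives are $O(a)$. The densities also have uniformly bounded second derivatives. The divergence bound is unchanged, and (S2) uses only the sign of $\beta_2$. Hence the lower bound $n^{-5/12}$ still holds.

For Remark 3, the condition numbers refer to Zheng, Li and Yu (2026). The densities in Section S2 are bounded uniformly in $n$ and supported in $[-1,1]^d$.

Their Condition 4 requires the probability that $I(\beta^\top x\le u)\ne I(\gamma^\top x\le u)$ to be $O(\|\beta-\gamma\|_1)$. Given $x_2,\dots,x_d$, this event confines $x_1$ to an interval of length at most $\|\beta-\gamma\|_1$, so the condition holds.

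Their Condition 5 requires a lower bound on the second smallest eigenvalue of $\mathrm{var}\{X-E(X\mid\beta^\top X)\}$. For $\beta\in\mathbf B$ and a unit vector $v$ with $v_1=0$, the pair $(\beta^\top X,v^\top X)$ has uniformly bounded density and support. Hence $P\{|v^\top X-q(\beta^\top X)|\le y\}\lesssim y$ for every measurable $q$ and every $y>0$. It follows that $E\,\mathrm{var}(v^\top X\mid\beta^\top X)\gtrsim1$, and the Courant–Fischer theorem gives the bound.

For their Conditions 6 and 7, each $\theta_\xi$ is bounded away from $0$ and $1$. Each $\theta_\xi$, $f_0$ and $g_0$ has bounded continuous second derivatives. Finally, suppose that $\theta(\beta^\top x)=\theta_\xi(\beta_\pm^\top x)$ for all $x$. If $\beta\ne\beta_\pm$, the two indices can be varied independently, which would make $\theta_\xi$ constant. Thus $\beta=\beta_\pm$ and $\theta=\theta_\xi$. ∎
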